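# Stable Deadlock and Almost Global Formation Control for Strings in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the agents of the singular Cucker–Smale string of Choi, Kalise and Peters can move around each other to reach a feasible formation in $\mathbb R^d$, $d\ge2$. We consider bounded solutions, which are all solutions when the control is long-range. For the communication weight $r^{-\alpha}$, the answer depends on the volume of the agents. With barriers of positive radius and any $\alpha\ge1$, an open set of initial data ends in deadlock. For point agents and $\alpha\ge2$, almost every bounded solution reaches the formation exponentially fast. Both facts are instances of a sharp threshold, which also gives a remedy. If the radii are positive and tangential motion is weighted by $r^{-\gamma}$, with $\gamma>\max\{0,1-\alpha/2\}$, then neighbours never collide, and almost every bounded solution reaches the formation if and only if $\gamma\le\alpha-1$.

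## 1 Introduction

A formation controller for a multi-agent system has to keep the agents apart while bringing them to a prescribed pattern. In models of Cucker–Smale type [4], the first task can be assigned to a singular communication weight [2] and the second to a decentralized feedback [5, 12].

Choi, Kalise and Peters [3] carried out this programme for a string of agents on the line. Their agents have a volume: the weight blows up when two neighbours are at a positive distance $\delta_i$. They prove collision avoidance and flocking, and they obtain pattern formation under the a priori assumption that the gaps stay bounded away from zero. They also observe that their collision-avoidance theorem for $\alpha\ge2$ extends to higher dimensions.

On the line, two neighbours in the wrong order can never exchange places. In the plane there is room to pass, and we ask whether the controller makes use of it. To identify the mechanism, we allow separate weights $r^{-\alpha}$ and $r^{-\gamma}$ for radial and tangential relative motion, where $r$ is the gap. The weight of [3] corresponds to $\gamma=\alpha$, and all values of $\gamma$ give the same model on the line.

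Our main result is the following dichotomy. It holds for $d\ge2$, under hypothesis (H) of Section 2, for solutions with bounded inter-agent distances.

| | Almost every bounded solution reaches the formation | An open set of data ends in deadlock |
|---|---|---|
| some $\delta_i>0$ | $\gamma\le\alpha-1$ | $\gamma>\alpha-1$ |
| all $\delta_i=0$ | $\gamma\le\alpha$ | $\gamma>\alpha$ |

Thus the weight of [3] produces stable deadlock however small the volumes are, while point agents lie exactly at the critical exponent. The reason is as follows. For $\alpha>1$, a pair pushed together has a gap of order $t^{-1/(\alpha-1)}$, and it turns at a rate of order at most $r^\gamma/(\delta_i+r)$. The threshold is where this rate ceases to be integrable in time.

The closest earlier work is [5], which treats point agents with all-to-all alignment. There, pattern formation is conditional on the absence of asymptotic collisions, and the validity of this condition for $d\ge2$ is left open [5, Remark 6.3]. Simulations there suggest that deadlocks disappear under small perturbations. For strings with $\gamma=\alpha\geq 2$, we confirm this picture for point agents and show that volume destroys it. Collision avoidance for uncontrolled point agents on general graphs is studied in [8]. In robotics, deadlock caused by safety constraints is analysed in [6]. For a single robot whose damping is singular only in the normal direction, [11] shows that the undesired limit points are unstable under a curvature condition.

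We borrow two ideas. The partial momenta used below are a discrete version of a device from one-dimensional viscoelasticity [1, 10], related to the first-order reduction in [7]. Our measure-zero proof follows the Lipschitz-graph approach to stable manifolds. The standard theorems do not apply here, because the vector field is singular at a deadlock and the instability is weaker than exponential.

Section 2 introduces the model, and Section 3 proves global existence. Section 4 classifies the limits of bounded solutions. Section 5 establishes stable deadlock, and Section 6 completes the dichotomy. Section 7 contains examples and concluding remarks.

## 2 Problem description and preliminary results

Consider $N\ge2$ agents with states $(x_i,v_i)\in\mathbb R^d\times\mathbb R^d$. For $1\le i\le N-1$, *link* $i$ joins agents $i$ and $i+1$. It has a barrier radius $\delta_i$ and a target $z_i\in\mathbb R^d$. We write
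$$y_i=x_i-x_{i+1},\qquad r_i=|y_i|-\delta_i,\qquad \omega_i=\frac{y_i}{|y_i|},\qquad P_i=I-\omega_i\otimes\omega_i,\qquad e_i=\frac{z_i}{|z_i|}.$$
The dynamics are
$$\dot x_i=v_i,\qquad \dot v_i=\sigma_{i-1}-\sigma_i,\qquad \sigma_i=K_i(v_i-v_{i+1})+f_i,\qquad \sigma_0=\sigma_N=0. \tag{1}$$
The communication matrix and the feedback are
$$K_i=r_i^{-\alpha}\,\omega_i\otimes\omega_i+r_i^{-\gamma}P_i,\qquad f_i=\phi_i\,(y_i-z_i),$$
where $\phi_i=\phi(|y_i-z_i|^2)$ and $\phi(s)=(1+s)^{-\beta}$. As in [3], only neighbours interact. We assume throughout that
$$|z_i|>\delta_i\ge0,\quad \beta>0,\quad \alpha\ge1,\quad \gamma>\max\{0,1-\tfrac\alpha2\},\quad\text{and }\gamma\ge2\text{ if some }\delta_i=0. \tag{H}$$
The first condition says that the formation is feasible. If $\gamma=\alpha$ and all $\delta_i>0$, every $\alpha\ge1$ is allowed.

The *angular mobility* of link $i$ is $m_i=r_i^\gamma/|y_i|$. On bounded sets it is comparable to $r_i^{\kappa_i}$, where
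$$\kappa_i=\gamma\quad\text{if }\delta_i>0,\qquad\qquad \kappa_i=\gamma-1\quad\text{if }\delta_i=0.$$
We call link $i$ *sticky* if $\kappa_i>\alpha-1$, and *slippery* otherwise.

The mean velocity $v_c$ is conserved. In terms of $p_i=\sum_{j\le i}(v_j-v_c)$, system (1) becomes
$$\dot y=Ap,\qquad \dot p_i+K_i\dot y_i+f_i=0, \tag{2}$$
where $(Ap)_i=2p_i-p_{i-1}-p_{i+1}$ and $p_0=p_N=0$. The matrix $A$ is symmetric and positive definite. The state space is
$$\Omega=\{(y,p): r_i>0\text{ for all }i\}\subset\mathbb R^{2n},\qquad n=d(N-1).$$
Together with the centre of mass and $v_c$, the variables $(y,p)$ are linear coordinates for $(x,v)$. Open sets and null sets may therefore be considered in $\Omega$.

Define the energy and its dissipation by
$$E=\frac12\,p\cdot Ap+\sum_iW_i,\qquad W_i=\frac12\int_0^{|y_i-z_i|^2}\phi(s)\,ds,$$
$$D=\sum_i\dot y_i\cdot K_i\dot y_i=\sum_i\left(r_i^{-\alpha}\dot r_i^2+r_i^{-\gamma}|y_i|^2|\dot\omega_i|^2\right).$$

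**Lemma 1** (cf. [3, Lemma 1]). *Every solution satisfies $\dot E=-D$.*

*Proof.* We have $\dot E=\sum_i\dot y_i\cdot(\dot p_i+f_i)$, and the claim follows from (2). ∎

We call a solution *bounded* if $\sup_{t\ge0}|y(t)|<\infty$. By Lemma 1, all solutions are bounded if $\beta\le1$. If $\beta>1$, the flocking condition $E(0)<1/(2(\beta-1))$ of [3] is sufficient.

Set $G_i=m_iP_i$ and $H_i=K_i^{-1}$. Let $\Psi(r)=r^{1-\alpha}/(1-\alpha)$ for $\alpha>1$, and $\Psi(r)=\log r$ for $\alpha=1$.

**Lemma 2.** *Every solution satisfies*
$$\frac d{dt}\big(\Psi(r_i)+\omega_i\cdot p_i\big)=-\omega_i\cdot f_i+\dot\omega_i\cdot p_i, \tag{3}$$
$$\frac d{dt}\big(\omega_i+G_ip_i\big)=m_i\phi_iP_iz_i+\dot G_ip_i, \tag{4}$$
$$\frac d{dt}\big(y_i+H_ip_i\big)=-H_if_i+\dot H_ip_i. \tag{5}$$
*There is $\nu>0$ such that, whenever $|y|\le R$,*
$$|p|+|\dot y|+|\dot\omega_i|+|\dot H_i|\le C\sqrt D,\qquad m_i\le Cr_i^\nu,\qquad |\dot G_i|\le Cr_i^\nu\sqrt D, \tag{6}$$
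*where $C$ depends only on $R$ and the parameters.*

*Proof.* Since $\dot y_i=\dot r_i\omega_i+|y_i|\dot\omega_i$ and $P_if_i=-\phi_iP_iz_i$, the radial and tangential parts of (2) give (3) and (4). Multiplying (2) by $H_i$ gives (5).

The definition of $D$ yields
$$|\dot y|\le C\sqrt D,\qquad |\dot r_i|\le r_i^{\alpha/2}\sqrt D,\qquad |\dot\omega_i|\le r_i^{\gamma/2}|y_i|^{-1}\sqrt D.$$
The last coefficient is bounded by (H). Moreover,
$$|\dot m_i|\le(\gamma+1)\,m_i\,|\dot r_i|/r_i\le Cr_i^{\kappa_i-1+\alpha/2}\sqrt D.$$
By (H), all the numbers $\kappa_i$ and $\kappa_i-1+\alpha/2$ are positive. We take $\nu$ to be their minimum. The remaining bounds follow from $p=A^{-1}\dot y$ and $H_i=r_i^\alpha\omega_i\otimes\omega_i+|y_i|G_i$. ∎

In particular, the last terms in (3)–(5) are $O(D)$, and hence integrable in time.

## 3 Global existence of solutions

Identity (3) lets us adapt the one-dimensional argument of [3, Theorem 1].

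**Theorem 1.** *Assume (H). Every datum in $\Omega$ generates a unique global smooth solution, and $r_i(t)>0$ for all $i$ and all $t\ge0$.*

*Proof.* Suppose the maximal existence time $T$ is finite. By Lemma 1, $p$ is bounded on $[0,T)$, and hence so is $y$. Integrating (3) and using (6) gives
$$|\Psi(r_i(t))|\le|\Psi(r_i(0))|+C\big(1+T+E(0)\big).$$
Since $\Psi(0+)=-\infty$, the solution stays in a compact subset of $\Omega$. This contradicts the maximality of $T$. ∎

## 4 Time-asymptotic behavior

We now determine the possible limits, without assuming a lower bound on the gaps. Put
$$F=D+\sum_i\left(f_i\cdot H_if_i+m_i|P_iz_i|^2\right).$$

**Theorem 2.** *Assume (H) and consider a bounded solution. Then $p(t)\to0$, $\int_0^\infty F\,dt<\infty$, and each $\omega_i(t)$ has a limit $\omega_i^\infty$. For each link, exactly one of the following holds.*

*(a) The link reaches its target: $y_i(t)\to z_i$.*

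*(b) The link* locks*: $r_i(t)\to0$. In this case $\omega_i^\infty\cdot z_i\le\delta_i$ and*
$$\frac{\Psi(r_i(t))}t\to-\mu_i,\qquad \mu_i=\phi\big(|\delta_i\omega_i^\infty-z_i|^2\big)\,(\delta_i-\omega_i^\infty\cdot z_i). \tag{7}$$

*A slippery link can lock only with $\omega_i^\infty=-e_i$. The equilibrium $(z,0)$ is exponentially stable, and if no link locks, the solution converges to it exponentially fast.*

*Proof.* *(Velocity alignment):* The function $p\cdot Ap$ is integrable by (6). Its derivative is at most $-2\dot y\cdot f\le C$. Hence, if it exceeds $\varepsilon$ at a large time, it exceeds $\varepsilon/2$ on the preceding interval of length $\varepsilon/(2C)$. Integrability forces $p\to0$.

Integration by parts now shows that $\int_0^tq\cdot\dot p_i\,ds$ has a finite limit whenever $q$ is bounded and $|\dot q|\le C\sqrt D$.

*(Convergence of each link):* From (2),
$$\dot W_i=-f_i\cdot H_if_i-H_if_i\cdot\dot p_i,\qquad \frac d{dt}(\omega_i\cdot z_i)=m_i\phi_i|P_iz_i|^2-G_iz_i\cdot\dot p_i.$$
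In each identity the differentiated quantity is bounded, the first term on the right has a sign, and the integral of the last term converges. Therefore $F$ is integrable, and both $|y_i-z_i|$ and $\omega_i\cdot z_i$ converge. Since
$$|y_i-z_i|^2=|y_i|^2-2|y_i|\,\omega_i\cdot z_i+|z_i|^2,$$
the function $|y_i|$ has at most two limit points. Its limit set is connected, so it converges.

If $\int_0^\infty m_i\,dt<\infty$, then $\omega_i$ converges by (4). Otherwise the convergent function $|P_iz_i|^2=|z_i|^2-(\omega_i\cdot z_i)^2$ must tend to zero, and $\omega_i$ converges to $e_i$ or $-e_i$.

*(Identification of the limit):* If $\lim r_i>0$, the integrability of $f_i\cdot H_if_i$ gives $y_i\to z_i$. If $r_i\to0$, integrating (3) gives (7). Since $\Psi(r_i)\to-\infty$, we have $\mu_i\ge0$.

Suppose that a locked link is slippery. Then $0<\kappa_i\le\alpha-1$, and (7) gives $m_i\ge cr_i^{\alpha-1}\ge c'/(1+t)$. Hence $\omega_i^\infty=\pm e_i$. The plus sign is excluded because $|z_i|>\delta_i$.

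Finally, the linearization at $(z,0)$ is $A^{-1}\ddot\zeta+K(z)\dot\zeta+\zeta=0$, where $K=\operatorname{diag}(K_i)$. Pairing with an eigenvector shows that each characteristic root solves a quadratic equation with positive coefficients. All roots therefore have negative real part. ∎

**Remark 1.** For $\delta_i>0$, the condition $\omega\cdot z_i\le\delta_i$ describes the part of the barrier sphere that is in shadow when a light is placed at $z_i$. For $d\ge2$, it is larger than a hemisphere.

## 5 Emergence of stable deadlock

A sticky link that is close enough to the interior of its shadow never leaves, whatever the other links do.

**Proposition 1.** *Assume (H), let link $i$ be sticky, and let $R,\mu,\varepsilon>0$. There is $\eta>0$ with the following property. If*
$$E(0)\le R,\qquad r_i(0)\le\eta,\qquad \omega_i(0)\cdot z_i\le\delta_i-\mu,$$
*and $|y|\le R$ on $[0,T)$, then $r_i+|\omega_i-\omega_i(0)|\le\varepsilon$ on $[0,T)$. If $T=\infty$, the link locks, and $\omega_i(t)\to\omega_i^\infty$ uniformly over all such solutions.*

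*Proof.* We may assume $\varepsilon|z_i|\le\mu/2$. As long as $|\omega_i-\omega_i(0)|\le\varepsilon$, we have
$$\omega_i\cdot f_i=\phi_i\,(|y_i|-\omega_i\cdot z_i)\ge c>0.$$
By (3), (6) and Lemma 1, it follows that $r_i(t)\le\bar r(t)$, where
$$\Psi(\bar r(t))=\Psi(\eta)+C-ct.$$
Here $c$ and $C$ do not depend on $\eta$. Thus $\bar r$ is well defined for small $\eta$, and $\bar r(0)\to0$ as $\eta\to0$. Since $\dot{\bar r}=-c\,\bar r^\alpha$ and the link is sticky,
$$\int_s^\infty\bar r^{\kappa_i}\,dt=\frac{\bar r(s)^{\kappa_i-\alpha+1}}{c\,(\kappa_i-\alpha+1)}.$$
Integrating (4) and using (6), we obtain, for $s\le t$,
$$|\omega_i(t)-\omega_i(s)|\le C\left(\bar r(s)^\nu+\bar r(s)^{\kappa_i-\alpha+1}\right).$$
For $s=0$ and small $\eta$, both the right side and $\bar r(0)$ are less than $\varepsilon/2$. By continuity, the estimates hold on all of $[0,T)$, and they give every assertion. ∎

Given a nonempty set $J$ of links and unit vectors $\omega_i^*$, $i\in J$, we measure the distance to the corresponding deadlock by
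$$\varrho=|p|+\sum_{i\in J}\big(r_i+|\omega_i-\omega_i^*|\big)+\sum_{i\notin J}|y_i-z_i|.$$

**Theorem 3.** *Assume (H) and $d\ge2$. Suppose that the links in $J$ are sticky and that $\omega_i^*\cdot z_i<\delta_i$ for $i\in J$. For every $\varepsilon>0$ there is $\eta>0$ such that every solution with $\varrho(0)<\eta$ satisfies $\varrho(t)<\varepsilon$ for all $t\ge0$ and locks exactly the links in $J$. Moreover, some solution satisfies $\varrho(t)\to0$.*

*Proof.* *(Stability):* We may assume $\varepsilon<\min_i(|z_i|-\delta_i)$. Choose $R$ to bound $|y|$ and $E$ on $\{\varrho\le\varepsilon\}$. Let $[0,T)$ be the maximal interval on which $\varrho<\varepsilon$.

By Proposition 1, the sum over $J$ in $\varrho$ is $o(1)$ as $\eta\to0$, uniformly on $[0,T)$. Hence $W_i(t)-W_i(0)=o(1)$ for $i\in J$, and Lemma 1 gives
$$\frac12\,p\cdot Ap+\sum_{i\notin J}W_i=o(1).$$
Thus $\varrho=o(1)$, and $T=\infty$ for small $\eta$. The links in $J$ lock by Proposition 1. The others satisfy $r_i\ge|z_i|-\delta_i-\varepsilon>0$.

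*(Attainment):* Take $p(0)=0$, $y_i(0)=z_i$ for $i\notin J$, and $r_i(0)=\eta'$ for $i\in J$. Use a chart of $(S^{d-1})^J$ with origin at $\omega^*$, and let $\theta=(\omega_i(0))_{i\in J}$ range over a small closed ball $B$ about the origin.

By the first part and Proposition 1, the limit $\Theta(\theta)=(\omega_i^\infty)_{i\in J}$ is continuous in $\theta$, and $\theta-\Theta(\theta)\in B$ if $\eta'$ is small. Brouwer's theorem gives a fixed point of $\theta\mapsto\theta-\Theta(\theta)$. There $\Theta(\theta)=0$, and Theorem 2 gives $\varrho\to0$. ∎

**Remark 2.** This deadlock is not caused by the sparsity of the network. Add alignment terms with weights $(|x_i-x_j|-\delta)^{-\alpha}$ between all non-neighbours, in the spirit of [5, Remark 4.3]. Suppose that these pairs are more than $\delta$ apart in the deadlocked configuration. Near it we still have $\dot E\le-D$ and (6). Identity (3) gains a term bounded by $C\sqrt D\le c/2+C'D$, and (4) gains a term $O(m_i)$. The same proofs therefore give the stability of the deadlock, with $r_i\to0$ for $i\in J$.

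## 6 Almost global emergence of pattern formation

Suppose now that all links are slippery, so that $\alpha>1$ and $0<\gamma\le\alpha$. Fix a nonempty set $J$ of links, and define $\varrho$ with $\omega_i^*=-e_i$.

If a bounded solution locks exactly the links in $J$, Theorem 2 gives
$$r_i(t)\sim\big((\alpha-1)\mu_it\big)^{-1/(\alpha-1)},\qquad i\in J,$$
where $\mu_i>0$ depends only on the parameters. Put $M=2\max_{i,j\in J}(\mu_j/\mu_i)^{1/(\alpha-1)}$. Let $\Sigma_\varepsilon$ be the set of data whose solutions lock exactly the links in $J$ and satisfy
$$\sup_{t\ge0}\varrho(t)\le\varepsilon,\qquad \int_0^\infty F\,dt\le\varepsilon,\qquad r_i(t)\le Mr_j(t)\quad(i,j\in J,\ t\ge0).$$
Every bounded solution that locks exactly the links in $J$ eventually enters $\Sigma_\varepsilon$.

We show that on $\Sigma_\varepsilon$ the directions of the locked links are locally determined by the other variables. When comparing two solutions, we mark the second with a tilde and write $\Delta q=\tilde q-q$.

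**Proposition 2.** *Assume (H), $d\ge2$, and that all links are slippery. There are $\varepsilon,C>0$ such that any two data in $\Sigma_\varepsilon$ with $\frac12\le\tilde r_i(0)/r_i(0)\le2$ for $i\in J$ satisfy*
$$\sum_{i\in J}|\Delta\omega_i(0)|\le CX_0,\qquad X_0:=|\Delta p(0)|+\sum_{i\in J}|\Delta\log r_i(0)|+\sum_{i\notin J}|\Delta y_i(0)|.$$

*Proof.* Constants, including those implicit in $O(\cdot)$ and $\asymp$, are independent of small $\varepsilon$, of time, and of the two solutions. The symbol $o(1)$ refers to $\varepsilon\to0$, with the same uniformity. In this proof $F$ denotes the sum of the functions $F$ of the two solutions, so $\int_0^\infty F\le2\varepsilon$.

*(Comparison of the gaps):* For $i\in J$ we have $\omega_i\cdot f_i=\mu_i+O(\varepsilon)$. Hence (3) gives
$$r_i(t)^{1-\alpha}\asymp r_i(0)^{1-\alpha}+t, \tag{8}$$
and likewise for $\tilde r_i$. Therefore $\tilde r_i\asymp r_i$ for all times, and
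$$X(t):=\sum_{i\in J}\big(|\Delta\log r_i|+|\Delta\omega_i|\big)+\sum_{i\notin J}|\Delta y_i|\le C.$$
Call any fixed product of real powers of the quantities $r_i$, $|y_i|$, $\phi_i$ a *monomial*. A monomial $a$ satisfies $|\Delta\log a|\le CX$, so
$$\tilde a\asymp a,\qquad |\Delta a|\le CXa. \tag{9}$$

*(An adapted frame):* The eigenvalues of $K$ can have very different sizes, and its eigenvectors rotate. We choose velocity variables in which this rotation causes no loss.

For each link, choose an orthonormal basis of $\mathbb R^d$ whose first vector is $\omega_i$. It is to depend smoothly on $\omega_i$ near $-e_i$ if $i\in J$, and near $e_i$ otherwise. Together these bases form an orthonormal eigenbasis $b_1,\dots,b_n$ of $K$, with eigenvalues $\lambda_k$. List first the radial vectors of the links in $J$, then their tangential vectors, and then all remaining vectors. The locked gaps are small and mutually comparable, and $0<\gamma\le\alpha$. Hence
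$$\lambda_k\le C\lambda_l\qquad\text{for }k\ge l. \tag{10}$$

Apply the Gram–Schmidt process to $b_1,\dots,b_n$ in the inner product defined by $A$. This gives an $A$-orthonormal basis $g_1,\dots,g_n$ and an invertible lower triangular matrix $L_{kl}=b_k\cdot Ag_l$, all smooth in $\omega$. Define
$$w_l=g_l\cdot\dot y,\qquad S=\operatorname{diag}(\sqrt{\lambda_k})\,L,\qquad \xi=Sw,\qquad h_k=\lambda_k^{-1/2}\,b_k\cdot f.$$
Then $p=\sum_lw_lg_l$, $\xi_k=\sqrt{\lambda_k}\,b_k\cdot\dot y$, and $|\xi|^2+|h|^2\le F$. System (2) gives $\dot p=-\sum_k\sqrt{\lambda_k}(\xi_k+h_k)b_k$, and therefore
$$\dot w=-S^T(\xi+h)+Q,\qquad Q_l=\dot g_l\cdot\dot y. \tag{11}$$

The entries of $\tilde SS^{-1}$ are $(\tilde\lambda_k/\lambda_l)^{1/2}(\tilde LL^{-1})_{kl}$. The matrix $\tilde LL^{-1}$ is lower triangular and equals $I+O(X)$. By (9) and (10), $\tilde SS^{-1}=I+O(X)$. The same holds with the two solutions exchanged. Since $\Delta\xi=S\Delta w+(\Delta S)\tilde w$, we obtain
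$$|(\Delta S)\Delta w|\le CX|S\Delta w|,\qquad S\Delta w=\Delta\xi+O(X\sqrt F). \tag{12}$$

*(Remainder terms):* Set
$$Z=|\Delta\xi|+X\sqrt F,\qquad \mathcal N^2=\sup_{t\ge0}\big(X^2+|\Delta w|^2\big)+\int_0^\infty|\Delta\xi|^2\,dt.$$
The number $\mathcal N$ is finite because $|\Delta\xi|^2\le2F$. We also have
$$\int_0^\infty Z^2\,dt\le C\mathcal N^2,\qquad |\Delta p|\le C\mathcal N,\qquad |\Delta w(0)|\le C(X_0+\varepsilon\mathcal N).$$
We call a function *negligible* if its $L^1(0,\infty)$ norm is at most $o(1)\mathcal N^2$. Examples are $\mathcal NZ\sqrt F$, $X^2F$, and $m_iZ^2$ for $i\in J$.

We have $\dot y=\sum_k\lambda_k^{-1/2}\xi_kb_k$. In particular, $\dot r_i=r_i^{\alpha/2}\xi_k$ for the radial index $k$ of link $i$, and $\dot\omega_i=r_i^{\gamma/2}|y_i|^{-1}\sum\xi_kb_k$, summed over its tangential indices. As in the proof of Lemma 2, it follows that each
$$q\in\{\dot y,\ p,\ \dot\omega_i,\ \dot g_l,\ \dot G_i,\ \dot H_i\}$$
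is a finite sum of terms $aB(\omega)\xi_k$, where $a$ is a bounded monomial and $B$ is smooth. By (9), $|q|+|\tilde q|\le C\sqrt F$ and $|\Delta q|\le CZ$. Consequently,
$$|\Delta Q|+|\Delta(\dot\omega_i\cdot p_i)|+|\Delta(\dot G_ip_i)|+|\Delta(\dot H_ip_i)|\le CZ\sqrt F. \tag{13}$$

*(Directions of the locked links):* Fix $i\in J$ and put $a=\Delta(\omega_i+G_ip_i)$. Then
$$|a-\Delta\omega_i|\le Cm_i\big(|\Delta p|+X|\tilde p|\big)\le Cm_i\min\{Z,\mathcal N\}. \tag{14}$$
The vector $\Delta\omega_i$ is orthogonal to $\omega_i+\tilde\omega_i=-2e_i+O(\varepsilon)$. Hence
$$\Delta(P_iz_i)=-(\tilde\omega_i\cdot z_i)\Delta\omega_i-(\Delta\omega_i\cdot z_i)\omega_i=|z_i|\Delta\omega_i+O(\varepsilon|\Delta\omega_i|).$$
By (9) and the definition of $F$, we also have $|\Delta(m_i\phi_i)\tilde P_iz_i|\le CX\sqrt{m_iF}$. Taking differences in (4), and using (13), (14) and Young's inequality, we find
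$$\begin{aligned}\frac12\frac d{dt}|a|^2&\ge2c\,m_i|a|^2-C|a|\left(m_i^2Z+X\sqrt{m_iF}+Z\sqrt F\right)\\&\ge c\,m_i|a|^2-C\left(m_i^3Z^2+X^2F+\mathcal NZ\sqrt F\right).\end{aligned}$$
The last bracket is negligible. Both directions converge to $-e_i$ because the link is slippery, so $a(t)\to0$. Integrating from $t$ to $\infty$ and using (14) again gives
$$\sup_{t\ge0}|\Delta\omega_i|^2+\int_0^\infty m_i|\Delta\omega_i|^2\,dt\le o(1)\mathcal N^2,\qquad i\in J. \tag{15}$$

*(Gaps of the locked links):* For $i\in J$, estimate (15) and the bound $|\Delta r_i|\le C\varepsilon X$ give $|\Delta(\omega_i\cdot f_i)|\le o(1)\mathcal N$. Taking differences in (3) and integrating, we obtain
$$|\Delta\Psi(r_i)(t)|\le|\Delta\Psi(r_i)(0)|+C\mathcal N+o(1)\mathcal N\,t.$$
Now $|\Delta\Psi(r_i)|\asymp r_i^{1-\alpha}|\Delta\log r_i|$ and $r_i(0)^{1-\alpha}\ge\varepsilon^{1-\alpha}$. Dividing by $r_i(t)^{1-\alpha}$ and using (8) yields
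$$\sup_{t\ge0}|\Delta\log r_i|\le CX_0+o(1)\mathcal N,\qquad i\in J. \tag{16}$$

*(The other links):* Fix $i\notin J$ and now put $a=\Delta(y_i+H_ip_i)$. Then $|a|\le C\mathcal N$ and $|a-\Delta y_i|\le CZ$. Since $\phi(0)=1$,
$$\Delta(H_if_i)=\big(H_i(z_i)+O(\varepsilon)\big)\Delta y_i,$$
and $H_i(z_i)$ is positive definite. By (5) and (13),
$$\frac12\frac d{dt}|a|^2\le-c|a|^2+CZ^2+C\mathcal NZ\sqrt F.$$
Integration gives
$$\int_0^\infty|\Delta y_i|^2\,dt\le C\mathcal N^2,\qquad i\notin J. \tag{17}$$

*(Velocities):* From (11),
$$\frac12\frac d{dt}|\Delta w|^2=-S\Delta w\cdot(\Delta\xi+\Delta h)-(\Delta S)\Delta w\cdot(\tilde\xi+\tilde h)+\Delta w\cdot\Delta Q.$$
By (12) and (13), this implies
$$\frac12\frac d{dt}|\Delta w|^2+|\Delta\xi|^2+S\Delta w\cdot\Delta h=O(\mathcal NZ\sqrt F). \tag{18}$$
We examine $S\Delta w\cdot\Delta h$ by components, using $|S\Delta w|\le CZ$.

If $k$ is the radial index of a link $i\in J$, then $h_k=r_i^{\alpha/2}\omega_i\cdot f_i$ with $\omega_i\cdot f_i\asymp1$. Thus $|\Delta h_k|\le CX|h_k|\le CX\sqrt F$.

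If $k$ is a tangential index of a link $i\in J$, then $h_k=-r_i^{\gamma/2}\phi_i\,b_k\cdot z$. Since $b_k$ depends only on $\omega_i$ and $r_i^\gamma\le Cm_i$,
$$|\Delta h_k|\le CX\sqrt F+C\sqrt{m_i}\,|\Delta\omega_i|.$$
By (15) and the Cauchy–Schwarz inequality, the links in $J$ make a negligible contribution.

If $k$ belongs to a link $i\notin J$, then $\lambda_k\asymp1$ and
$$(S\Delta w)_k=\sqrt{\lambda_k}\,b_k\cdot\Delta\dot y+O(X\sqrt F),\qquad \Delta h_k=\lambda_k^{-1/2}\,b_k\cdot\Delta y+O(\varepsilon|\Delta y_i|).$$
The indices of this link together contribute
$$\Delta\dot y_i\cdot\Delta y_i+O\big((\varepsilon Z+X\sqrt F)\,|\Delta y_i|\big).$$
The error is negligible by (17). Integrating (18), we conclude that
$$\sup_{t\ge0}\Big(|\Delta w|^2+\sum_{i\notin J}|\Delta y_i|^2\Big)+\int_0^\infty|\Delta\xi|^2\,dt\le CX_0^2+o(1)\mathcal N^2. \tag{19}$$

Estimates (15), (16) and (19) give $\mathcal N^2\le CX_0^2+o(1)\mathcal N^2$. Since $\mathcal N$ is finite, we obtain $X(0)\le\mathcal N\le CX_0$ for small $\varepsilon$. ∎

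We can now prove the main result. Let $\mathcal B\subset\Omega$ be the set of data whose solutions are bounded and lock at least one link. By Theorem 2, every other bounded solution reaches the formation exponentially fast.

**Theorem 4.** *Assume (H) and $d\ge2$.*

*(i) If some link is sticky, then $\mathcal B$ has nonempty interior.*

*(ii) If all links are slippery, then $\mathcal B$ has Hausdorff dimension at most $2n-(d-1)$, with equality when $\beta\le1$.*

*In particular, almost every bounded solution reaches the formation if and only if $\kappa_i\le\alpha-1$ for all $i$.*

*Proof.* (i) Apply Theorem 3 to a single sticky link $i$, with $\omega_i^*=-e_i$.

(ii) *(Upper bound):* Fix $J\ne\emptyset$ and take $\varepsilon$ from Proposition 2. Split $\Sigma_\varepsilon$ into countably many pieces, on each of which every $r_i$, $i\in J$, lies in a fixed dyadic interval. On each piece, $(\omega_i)_{i\in J}$ is a Lipschitz function of
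$$\big(p,\ (\log r_i)_{i\in J},\ (y_i)_{i\notin J}\big).$$
Hence $\dim_H\Sigma_\varepsilon\le2n-(d-1)|J|$.

The data in $\mathcal B$ that lock exactly the links in $J$ lie in the union, over $k\in\mathbb N$, of the preimages of $\Sigma_\varepsilon$ under the time-$k$ maps. By Theorem 1, these maps are diffeomorphisms of $\Omega$ onto open subsets of $\Omega$. The same dimension bound therefore holds for this union. It remains to take the finite union over $J$.

*(Lower bound):* We use the classical topological obstruction to global navigation; compare [9]. Let $\beta\le1$, so that all solutions are bounded. Fix all initial coordinates except $\omega_1(0)$, and let this vector range over $S^{d-1}$.

Suppose that none of these data belongs to $\mathcal B$. By compactness and the asymptotic stability of $(z,0)$, there is a time $T$ at which $|\omega_1(T)-e_1|<1$ for all of them. The maps $\omega_1(0)\mapsto\omega_1(t)$, $0\le t\le T$, then deform the identity of $S^{d-1}$ into a map that is not onto. This is impossible.

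Thus the locally Lipschitz map that forgets $\omega_1$ sends $\mathcal B$ onto a nonempty open subset of $\mathbb R^{2n-d+1}$. The lower bound follows. ∎

## 7 Examples

We take $d\ge2$, $\beta\le1$, and the weight of [3], so that $\gamma=\alpha\ge1$ and all $\delta_i>0$.

### 7.1 Neighbours in the wrong order

Let all the vectors $z_i$, $y_i(0)$ and $p_i(0)$ lie on one line, and suppose that $J=\{i:\omega_i(0)=-e_i\}$ is nonempty. The motion remains on this line, so no direction changes. By Theorem 2, exactly the links in $J$ lock.

By Theorem 3 and continuous dependence, the same happens for all data in a full neighbourhood in $\Omega$. The initial gaps may be arbitrarily large, and a sufficiently small sideways displacement does not help. If instead all $\delta_i=0$ and $\alpha\ge2$, Theorem 4 shows that almost every perturbation of such data reaches the formation.

### 7.2 A tightly packed start

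Let the agents start at rest, with all gaps equal to $\eta$ and with independent, uniformly distributed directions $\omega_i(0)$. For $\eta\le1$, Lemma 1 bounds $E$ and $|y|$ uniformly.

Apply Proposition 1 with $\mu=\delta_i$. If $\eta$ is small enough, depending on $N$ and the parameters, every link with $\omega_i(0)\cdot z_i\le0$ locks. The formation is then reached with probability at most $2^{-(N-1)}$.

### Conclusions

For agents with volume, the weight that prevents a collision also suppresses the sliding motion needed to pass a neighbour. Lowering the tangential exponent by one is exactly what is required. For instance, with positive radii, $\alpha\ge2$ and $\beta\le1$, any $\gamma\in(0,\alpha-1]$ keeps neighbours from colliding, leaves the dynamics on the line unchanged, and gives exponential pattern formation from almost every datum in dimension $d\ge2$. No larger $\gamma$ does so.

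We have not treated unbounded solutions, nor point agents with $\gamma<2$. The almost global result also concerns nearest-neighbour interactions only. Extending it to the all-to-all model of [5] would require an analysis of collapsing clusters of three or more mutually interacting agents.

## References

[1] G. Andrews. On the existence of solutions to the equation $u_{tt}=u_{xxt}+\sigma(u_x)_x$. *J. Differential Equations*, 35:200–231, 1980.

[2] J. A. Carrillo, Y.-P. Choi, P. B. Mucha, and J. Peszek. Sharp conditions to avoid collisions in singular Cucker–Smale interactions. *Nonlinear Anal. Real World Appl.*, 37:317–328, 2017.

[3] Y.-P. Choi, D. Kalise, and A. A. Peters. Collisionless and decentralized formation control for strings. *Netw. Heterog. Media*, 20(3):844–867, 2025. arXiv:2102.13621.

[4] F. Cucker and S. Smale. Emergent behavior in flocks. *IEEE Trans. Automat. Control*, 52(5):852–862, 2007.

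[5] Y.-P. Choi, D. Kalise, J. Peszek, and A. A. Peters. A collisionless singular Cucker–Smale model with decentralized formation control. *SIAM J. Appl. Dyn. Syst.*, 18(4):1954–1981, 2019.

[6] J. Grover, C. Liu, and K. Sycara. The before, during, and after of multi-robot deadlock. arXiv:2206.01781, 2022.

[7] S.-Y. Ha, J. Park, and X. Zhang. A first-order reduction of the Cucker–Smale model on the real line and its clustering dynamics. *Commun. Math. Sci.*, 16(7):1907–1931, 2018.

[8] J. Jung, H. Kang, W. Lim, and E. Shin. Global existence and emergent dynamics of singular Cucker–Smale model on general digraphs. arXiv:2611.22255, 2026.

[9] D. E. Koditschek and E. Rimon. Robot navigation functions on manifolds with boundary. *Adv. in Appl. Math.*, 11(4):412–442, 1990.

[10] R. L. Pego. Phase transitions in one-dimensional nonlinear viscoelasticity: admissibility and stability. *Arch. Rational Mech. Anal.*, 97:353–394, 1987.

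[11] L. Smaili, Z. Tang, S. Berkane, and T. Hamel. Dissipative avoidance feedback for reactive navigation under second-order dynamics. arXiv:2410.02903, 2024.

[12] Y. Zhang. Pattern formation in the Cucker–Smale model. *J. Differential Equations*, 376:204–234, 2023.
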